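# SHORT PROOFS OF CONVERGENCE FOR THE MAXIMUM BLOCK IMPROVEMENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum block improvement (MBI) method minimizes a function of several blocks of variables by always updating the block that yields the largest decrease. Li, Uschmajew, and Zhang proved that, for an unconstrained differentiable problem with uniformly conditioned strongly convex block subproblems, a cluster point satisfying the Łojasiewicz inequality is the limit of the iterates and a critical point. We give a short, self-contained proof of this theorem. It rests on one monotone quantity, the truncated distance to the cluster point plus a multiple of a power of the objective gap, and needs neither a trapping induction nor a summation of step lengths. We also give direct proofs of two companion results: Q-linear convergence of the locally responding method near a minimum with positive definite Hessian, and convergence in rank-one tensor approximation when the first approximant is nonzero. Only the latter uses an outside result, namely the Łojasiewicz inequality for analytic functions.

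**Key words.** maximum block improvement, block coordinate descent, Łojasiewicz inequality, Lyapunov function, rank-one tensor approximation

**AMS subject classifications.** 90C26, 65K05, 15A69

## 1. Introduction

Many optimization problems become easy once all but one group of variables are frozen. Block coordinate methods exploit this, and they differ mainly in how the next group is selected. The MBI method of Chen et al. [4] tries every block and keeps the best result.

Decreasing function values do not by themselves force the iterates to converge. For MBI, convergence was established by Li, Uschmajew, and Zhang [8], whose results we cite by their numbers in the report version. Their global theorem [8, Theorem 2.3] assumes strongly convex, uniformly conditioned block subproblems and a cluster point satisfying the Łojasiewicz inequality. Its proof combines a descent estimate with two imported theorems, one on single-point convergence [1] and one on stationarity of cluster points [4]. In this paper we prove the theorem under the same hypotheses and without these imports. The main observation is that the distance to the cluster point, once truncated, is part of a Lyapunov function for the entire sequence.

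The paper is organized as follows. Section 2 contains the global theorem and a comparison with earlier proofs. In Section 3 we reprove the local linear convergence at a minimum with positive definite Hessian [8, Theorem 3.1]. An explicit trial point replaces both the implicit function theorem and the convergence theory of the Gauss-Southwell method.

Section 4 treats rank-one approximation with a nonzero first approximant [8, Theorem 4.2]. The proof in [8], like its counterpart for the cyclic method [14], bounds the factor norms in order to control the block convexity moduli. We work on the spheres, where the descent estimate holds with the universal constant $2\sqrt d$ and no moduli occur. The results of [8] on linear rates under spherical constraints are not revisited.

**Notation.** The space $X=X^1\times\dots\times X^d$ is a product of finite-dimensional Euclidean spaces, and $\|\mathbf x\|^2=\sum_i\|x^i\|^2$. We write $\nabla_i$ for the gradient with respect to block $i$. Tensors carry the Frobenius inner product and norm.

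## 2. The MBI method and global convergence

### 2.1. The method

Consider the minimization of $f$ over $S^1\times\dots\times S^d$, where $S^i\subseteq X^i$. Let $E^i_{\mathbf x}$ be the set of feasible points that agree with $\mathbf x$ outside block $i$, and let $E_{\mathbf x}=\bigcup_iE^i_{\mathbf x}$. An *MBI sequence* is any sequence with

$$
\mathbf x_{n+1}\in\operatorname*{argmin}_{\mathbf y\in E_{\mathbf x_n}}f(\mathbf y). \tag{2.1}
$$

Ties may be broken arbitrarily. In Sections 2 and 3 we take $S^i=X^i$. We write $\Delta_n=f(\mathbf x_n)-f(\mathbf x_{n+1})$.

A differentiable function $f$ satisfies the *Łojasiewicz inequality* at $\mathbf x_*$ if there are $c,\rho>0$ and $\theta\in(0,1)$ such that

$$
\|\nabla f(\mathbf x)\|\ge c\,|f(\mathbf x)-f(\mathbf x_*)|^{1-\theta}\qquad\text{whenever }\|\mathbf x-\mathbf x_*\|<\rho. \tag{2.2}
$$

### 2.2. Relation to earlier convergence proofs

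Inequality (2.2) is known only near $\mathbf x_*$, and a sequence that clusters at $\mathbf x_*$ might leave this neighborhood infinitely often. The usual argument, due to Absil, Mahony, and Andrews [1] (see also [2, 13]), has three stages.

1. Inside the neighborhood, concavity bounds each step by the decrease of a power of the objective gap.
2. One selects an iterate at which both the distance and the gap are small, and shows by induction, summing the step bounds, that no later iterate escapes.
3. Convergence follows from the finite length of the tail, or by letting the neighborhood shrink.

Rebjock and Boumal [11] organize the last two stages in terms of Lyapunov stability and bounded path length.

We keep stage 1 and remove the other two. If the distance to $\mathbf x_*$ is truncated at $\rho$, it cannot increase in a step that starts outside the neighborhood, so such steps need no estimate at all. The untruncated sum of distance and gap term already appears in the choice of the initial iterate in stage 2, and paying for distance with a potential is the idea behind Caristi's theorem [3]. What we add is the truncation, which makes this sum monotone from the first iterate on. We have not found this device in the literature on (2.2).

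### 2.3. Global convergence by a monotone quantity

The convergence assertion of the next lemma is that of [1, Theorem 3.2].

**Lemma 2.1.** *Let $f$ be differentiable on an open set containing a sequence $(\mathbf x_n)$ and a cluster point $\mathbf x_*$ of it at which (2.2) holds. Assume that, for some $K>0$ and all $n$,*

$$
\|\nabla f(\mathbf x_n)\|\,\|\mathbf x_{n+1}-\mathbf x_n\|\le K\Delta_n,
\qquad\text{and}\qquad
\Delta_n=0\ \Rightarrow\ \mathbf x_{n+1}=\mathbf x_n. \tag{2.3}
$$

*Then $r_n=f(\mathbf x_n)-f(\mathbf x_*)$ is nonnegative, and*

$$
W_n=\min\{\|\mathbf x_n-\mathbf x_*\|,\rho\}+\frac{K}{c\theta}\,r_n^\theta
$$

*decreases to zero. In particular, $\mathbf x_n\to\mathbf x_*$.*

*Proof.* By (2.3), $(r_n)$ is nonincreasing. Along a subsequence converging to $\mathbf x_*$ it tends to zero. Hence $r_n\ge0$, and $W_n\to0$ along that subsequence. It remains to show $W_{n+1}\le W_n$.

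If $\Delta_n=0$, nothing changes. If $\|\mathbf x_n-\mathbf x_*\|\ge\rho$, neither term of $W_n$ can increase. In the remaining case $r_n>0$, and (2.2), (2.3), and the concavity of $t\mapsto t^\theta$ give

$$
\|\mathbf x_{n+1}-\mathbf x_n\|\le\frac Kc\,r_n^{\theta-1}(r_n-r_{n+1})\le\frac K{c\theta}\,\bigl(r_n^\theta-r_{n+1}^\theta\bigr).
$$

The first term of $W_n$ increases by at most the left side, and the second decreases by the right side. ∎

We turn to the problem class of [8]. Let $f_n^i:X^i\to\mathbb R$ be the function obtained from $f$ by freezing all blocks of $\mathbf x_n$ except the $i$-th. The block convexity and block Lipschitz conditions ask for constants $\ell_n^i,L_n^i>0$ such that

$$
f_n^i(z)\ge f_n^i(y)+\langle\nabla f_n^i(y),z-y\rangle+\frac{\ell_n^i}{2}\|z-y\|^2, \tag{2.4}
$$

$$
\|\nabla f_n^i(z)-\nabla f_n^i(y)\|\le L_n^i\|z-y\| \tag{2.5}
$$

for all $y,z$ in the sublevel set $\{f_n^i\le f(\mathbf x_n)\}$. Put $\ell_n=\min_i\ell_n^i$ and $L_n=\max_iL_n^i$.

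One step of the method is estimated essentially as in [8]. By (2.4) with $y=x_n^i$, the sublevel set is bounded, so $f_n^i$ has a minimizer. Let $\xi^i$ be any minimizer. Then $\nabla f_n^i(\xi^i)=0$, and since no block improves $f$ by more than $\Delta_n$, (2.4) and (2.5) yield

$$
\frac{\ell_n}{2}\|\xi^i-x_n^i\|^2\le\Delta_n,\qquad \|\nabla_if(\mathbf x_n)\|\le L_n\|\xi^i-x_n^i\|
$$

for every $i$. The MBI step replaces one block $x_n^i$ by such a $\xi^i$. Therefore

$$
\|\mathbf x_{n+1}-\mathbf x_n\|\le\sqrt{2\Delta_n/\ell_n},\qquad
\|\nabla f(\mathbf x_n)\|\le\sqrt d\,L_n\sqrt{2\Delta_n/\ell_n}. \tag{2.6}
$$

This leads to the main theorem.

**Theorem 2.2** ([8, Theorem 2.3]). *Let $f:X\to\mathbb R$ be differentiable, and let $(\mathbf x_n)$ be an MBI sequence for the unconstrained problem. Assume that*

(i) *(2.4) and (2.5) hold for all $n$ and $i$,*

(ii) *$\ell_n/L_n\ge\sigma$ for some $\sigma>0$ and all $n$, and*

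(iii) *the sequence has a cluster point $\mathbf x_*$ at which (2.2) holds.*

*Then $\mathbf x_n\to\mathbf x_*$ and $\nabla f(\mathbf x_*)=0$.*

*Proof.* The two bounds in (2.6) give (2.3) with $K=2\sqrt d/\sigma$, so $\mathbf x_n\to\mathbf x_*$ by Lemma 2.1. If $\mathbf v$ has only one nonzero block, then $f(\mathbf x_{n+1})\le f(\mathbf x_n+\mathbf v)$ by (2.1). In the limit, $f(\mathbf x_*)\le f(\mathbf x_*+\mathbf v)$. Thus $\mathbf x_*$ minimizes $f$ in each block, and $\nabla f(\mathbf x_*)=0$. ∎

Note that neither boundedness of the sequence nor continuity of $\nabla f$ was assumed.

## 3. Local linear convergence

Let $\mathbf x_*$ be a local minimum of $f$ at which $f$ is twice differentiable and $A=\nabla^2f(\mathbf x_*)$ is positive definite. Write $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$. Without convexity an exact block minimization may jump far away. As in [8], we therefore fix a small neighborhood $V$ of $\mathbf x_*$, and call any minimizer of $f$ on $V\cap E_{\mathbf x}$ a *local response* to $\mathbf x$.

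Let $P_i$ be the projection that sets all blocks but the $i$-th to zero, and put

$$
\kappa=\max_{\mathbf x\ne0}\frac{\sum_i\|P_i\mathbf x\|_A^2}{\|\mathbf x\|_A^2}\ge1,
\qquad q_0=\sqrt{1-\frac1{d\kappa}}<1 .
$$

**Theorem 3.1** (cf. [8, Theorem 3.1]). *Let $\mathbf x_*$ be as above, and let $q_0<q<1$. For every sufficiently small neighborhood $V$ of $\mathbf x_*$ and every $\mathbf x_0$ close enough to $\mathbf x_*$, a sequence of local responses starting at $\mathbf x_0$ exists. Every such sequence satisfies*

$$
\|\mathbf x_{n+1}-\mathbf x_*\|_A\le q\,\|\mathbf x_n-\mathbf x_*\|_A\qquad\text{for all }n.
$$

The proof compares the response with steps that shrink one block of the error. Averaging over blocks is familiar from randomized coordinate descent [12], and rates of this form are known for quadratic functions [6]. For strongly convex functions with coordinate-wise Lipschitz gradient, Nutini et al. [10] obtain linear rates for the maximum improvement rule through gradient estimates. Here only function values are compared.

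*Proof.* Normalize $\mathbf x_*=0$ and $f(0)=0$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)q_0^2\le(1-\epsilon)q^2$. By Taylor's theorem, on every sufficiently small $V$ the function $f$ is continuous and

$$
(1-\epsilon)\|\mathbf z\|_A^2\le2f(\mathbf z)\le(1+\epsilon)\|\mathbf z\|_A^2. \tag{3.1}
$$

Let $U\subseteq V$ be a closed $\|\cdot\|_A$-ball centered at $0$, and let $\mathbf x\in U$. The $d$ points $\mathbf x-\kappa^{-1}P_i\mathbf x$ lie in $E_{\mathbf x}$. Since $\sum_iP_i\mathbf x=\mathbf x$,

$$
\sum_i\|\mathbf x-\kappa^{-1}P_i\mathbf x\|_A^2
=\Bigl(d-\frac2\kappa\Bigr)\|\mathbf x\|_A^2+\frac1{\kappa^2}\sum_i\|P_i\mathbf x\|_A^2
\le d\,q_0^2\,\|\mathbf x\|_A^2 .
$$

So one of them, say $\mathbf y$, has $\|\mathbf y\|_A\le q_0\|\mathbf x\|_A$. By (3.1), every $\mathbf z\in V$ with $f(\mathbf z)\le f(\mathbf y)$ satisfies

$$
(1-\epsilon)\|\mathbf z\|_A^2\le 2f(\mathbf y)\le(1+\epsilon)q_0^2\|\mathbf x\|_A^2\le(1-\epsilon)q^2\|\mathbf x\|_A^2 .
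$$

The minimization over $V\cap E_{\mathbf x}$ is thus confined to the compact set $\{\mathbf z\in E_{\mathbf x}:\|\mathbf z\|_A\le q\|\mathbf x\|_A\}$, which contains $\mathbf y$ and is contained in $U$. Local responses therefore exist and all lie in this set, so the step can be repeated. ∎

If $f$ is also convex on $X$, one may take $V=X$. Indeed, convexity and (3.1) confine the sublevel set $\{f\le f(\mathbf x_0)\}$ to any prescribed ball around $\mathbf x_*$ once $\mathbf x_0$ is close enough.

## 4. Convergence for rank-one approximation of tensors

### 4.1. The two formulations

Let $\mathcal F\in\mathbb R^{n_1\times\dots\times n_d}$, $\tau(\mathbf x)=x^1\otimes\dots\otimes x^d$, and $F(\mathbf x)=\langle\mathcal F,\tau(\mathbf x)\rangle$. We consider the least squares problem

$$
\min\ f(\mathbf x)=\tfrac12\|\mathcal F-\tau(\mathbf x)\|^2,\qquad x^i\in\mathbb R^{n_i}, \tag{4.1}
$$

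and the spherical problem

$$
\max\ F(\mathbf u),\qquad\|u^1\|=\dots=\|u^d\|=1. \tag{4.2}
$$

The vector $G^i(\mathbf u)=\nabla_iF(\mathbf u)$ does not depend on $u^i$, and $F(\mathbf u)=\langle G^i(\mathbf u),u^i\rangle$. A feasible $\mathbf u$ is critical for (4.2) if $G^i(\mathbf u)=F(\mathbf u)u^i$ for all $i$.

The hypothesis in [8, Theorem 4.2] is that the first rank-one approximant is nonzero. For (4.1) this approximant is $\tau(\mathbf x_1)$. For (4.2) it is $F(\mathbf u_1)\tau(\mathbf u_1)$, so the hypothesis reads $F(\mathbf u_1)\ne0$. It cannot simply be dropped: if $\mathcal F=0$, any feasible sequence changing one block at a time is an MBI sequence for (4.2).

We use the following classical theorem of Łojasiewicz [9, p. 92]: *a function that is real-analytic near $\mathbf x_*$ satisfies (2.2) for some $c,\rho>0$ and $\theta\in(0,1)$.*

### 4.2. Global convergence

Let $(\mathbf u_n)$ be an MBI sequence for (4.2) with $F(\mathbf u_1)\ne0$, and put $\lambda_n=F(\mathbf u_n)$. The maximum of $F$ over block $i$ is $\|G^i(\mathbf u_n)\|$. Hence

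$$
\lambda_{n+1}=\max_i\|G^i(\mathbf u_n)\|,\qquad 0<\lambda_1\le\lambda_2\le\cdots,
$$

and the updated block $j$ satisfies $G^j(\mathbf u_n)=\lambda_{n+1}u_{n+1}^j$. Taking the inner product with $u_n^j$ gives $\lambda_n=\lambda_{n+1}\langle u_{n+1}^j,u_n^j\rangle$, that is,

$$
\|\mathbf u_{n+1}-\mathbf u_n\|^2=\frac{2(\lambda_{n+1}-\lambda_n)}{\lambda_{n+1}}. \tag{4.3}
$$

The Rayleigh quotient $R(\mathbf x)=F(\mathbf x)/\prod_i\|x^i\|$ is real-analytic wherever all blocks are nonzero. On the spheres it equals $F$, and $\nabla_iR(\mathbf u)=G^i(\mathbf u)-F(\mathbf u)u^i$. Consequently,

$$
\|\nabla R(\mathbf u_n)\|^2=\sum_i\bigl(\|G^i(\mathbf u_n)\|^2-\lambda_n^2\bigr)
\le d(\lambda_{n+1}^2-\lambda_n^2)\le2d\,\lambda_{n+1}(\lambda_{n+1}-\lambda_n). \tag{4.4}
$$

Relations of this kind are standard for block ascent on spheres; compare [5] for a greedy method with a quadratic objective, and [7] for the analysis of the cyclic power method. For MBI, the factor $\lambda_{n+1}$ cancels in the product of (4.3) and (4.4):

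$$
\|\nabla R(\mathbf u_n)\|\,\|\mathbf u_{n+1}-\mathbf u_n\|\le2\sqrt d\,(\lambda_{n+1}-\lambda_n). \tag{4.5}
$$

**Theorem 4.1** ([8, Theorem 4.2]). *Every MBI sequence for (4.2) with $F(\mathbf u_1)\ne0$ converges to a critical point of (4.2). Every MBI sequence for (4.1) with $\tau(\mathbf x_1)\ne0$ converges to a critical point of (4.1).*

*Proof.* For (4.2), the sequence has a cluster point $\mathbf u_*$ by compactness, and the analytic function $-R$ satisfies (2.2) there. By (4.3) and (4.5) it also satisfies (2.3). Lemma 2.1 gives $\mathbf u_n\to\mathbf u_*$. Then $(\lambda_n)$ converges, and (4.4) shows $\nabla R(\mathbf u_*)=0$, so $\mathbf u_*$ is critical.

For (4.1), let $\mathbf x$ have nonzero blocks, and let $\mathbf u$ be its blockwise normalization. If block $i$ is replaced by $z/\prod_{j\ne i}\|x^j\|$, the value of $f$ becomes

$$
\tfrac12\bigl(\|\mathcal F\|^2-\|G^i(\mathbf u)\|^2\bigr)+\tfrac12\|z-G^i(\mathbf u)\|^2 .
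$$

An MBI step therefore selects an $i$ maximizing $\|G^i(\mathbf u)\|$ and takes $z=G^i(\mathbf u)$. If $F(\mathbf u)>0$, this $z$ is nonzero. The normalized new point is then an MBI step for (4.2) from $\mathbf u$, and its $F$-value is $\|z\|$, the norm of the new rank-one tensor.

Since $\mathbf x_1$ is optimal in one block, $t=1$ minimizes $\|\mathcal F-t\,\tau(\mathbf x_1)\|$. This gives $F(\mathbf u_1)=\|\tau(\mathbf x_1)\|>0$. Inductively, the normalizations $(\mathbf u_n)_{n\ge1}$ form an MBI sequence for (4.2), and

$$
\prod_i\|x_n^i\|=\lambda_n\qquad(n\ge1).
$$

By the first part, $\mathbf u_n$ and $\lambda_n$ converge.

It remains to treat the lengths of the factors, for which we repeat an observation from [8, Lemma 4.1]. Only one block changes per step and $(\lambda_n)$ is nondecreasing, so each sequence $(\|x_n^i\|)_{n\ge1}$ is positive and nondecreasing. Their product is bounded, so each of them converges. Hence $(\mathbf x_n)$ converges. Passing to the limit in $f(\mathbf x_{n+1})\le f(\mathbf x_n+\mathbf v)$, as in the proof of Theorem 2.2, shows that the limit is critical. ∎
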